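# Nearly tight approximation bounds for the min-max regret independent-set problem on interval graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the min-max regret version of the maximum weighted independent-set problem on interval graphs when the number $K$ of scenarios is part of the input. Talla Nobibon and Leus proved that this problem is strongly NP-hard. We give a deterministic polynomial-time algorithm with approximation ratio $O(\log^2K\,(\log\log K)^3)$, independent of the size of the graph. In quasi-polynomial time, the ratio improves to $O(\log^2K/\log\log K)$. Under the exponential time hypothesis, no quasi-polynomial-time algorithm has ratio $o(\log^2K/\log\log K)$, even on unit interval graphs. Both algorithms extend to the min-max and min-max regret shortest-path problems with non-negative costs.

**Keywords:** approximation algorithms; computational complexity; interval graphs; independent set; min-max regret.

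## 1 Introduction

Choosing a most valuable collection of non-overlapping time slots is a maximum weighted independent-set problem on an interval graph. The value of a slot, such as the audience of a television program [15], is often unknown when the choice is made. One approach is to list the possible weight vectors, called scenarios, and to look for a solution that performs well in all of them. The usual objectives are the worst-case weight (*absolute robustness*) and the worst-case loss relative to the best solution in hindsight (*min-max regret*) [11].

Our starting point is the article by Talla Nobibon and Leus [17]. They show that both objectives can be optimized in pseudo-polynomial time for a constant number $K$ of scenarios, and that both problems are strongly NP-hard when $K$ is unbounded. Kasperski and Zieliński [9] then proved that the absolute robustness problem admits no approximation guarantee unless P = NP. For min-max regret, they obtained the ratio $K$ and excluded the ratio $O(\log^{1-\varepsilon}K)$ unless NP has quasi-polynomial-time algorithms.

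Further bounds follow from work on the min-max shortest-path problem, to which the regret problem reduces (see Section 2). For $n$ vertices, the ratios $O(\sqrt{n\log K/\log\log K})$ [10] and $O(n^{\varepsilon}\log K)$, for fixed $\varepsilon>0$ [3], are attainable in polynomial time. Li et al. [12] achieve $O(\log n\log K)$ in quasi-polynomial time; see also [13]. Carlson et al. [5] prove a conditional lower bound of $\widetilde\Omega(\log^2 n)$ for the path problem. All the polynomial-time guarantees just listed are either linear in $K$ or grow with a power of $n$.

Our main result, Proposition 1, is a polynomial-time algorithm with ratio $O(\log^2K\,(\log\log K)^3)$. Under the exponential time hypothesis (ETH), Propositions 2 and 3 identify $\log^2K/\log\log K$ as the exact order of the best ratio in quasi-polynomial time. Under ETH, our polynomial-time ratio is therefore optimal up to a factor $O((\log\log K)^4)$.

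Several ingredients come from earlier work. The exponential potential is standard in online load balancing [2], and Proposition 2 applies the recursive greedy method of Chekuri and Pál [6] to it. To reach polynomial time, we prune the recursion with a hierarchy of searches in the spirit of Thorup and Zwick [18], using a stopping rule adapted from Seymour's region growing [16]. Our lower bound composes a gadget recursively, as in [5, 7, 8]. The connection between robust paths and branching processes appears in [13].

Section 2 states the problem and reformulates it in terms of paths. The algorithms are in Section 3 and the lower bound is in Section 4. Section 5 summarizes the results.

## 2 Definitions and problem statement

We are given $n$ closed intervals with pairwise distinct endpoints. They are the vertices of an *interval graph* $G$, in which two intervals are adjacent when they intersect. If no interval contains another, then $G$ is a *unit interval graph* [14]. Let $\mathcal X$ be the family of independent sets of $G$.

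Each scenario $s$ in a set $S$ assigns a non-negative integer weight $w_i^s$ to every vertex $i$. We put $K=|S|$. Scenarios may be repeated, so we assume $K\ge4$. Let $F_s(X)=\sum_{i\in X}w_i^s$ and $F_s^*=\max_{X\in\mathcal X}F_s(X)$. Keeping the name used in [17], we study

$$\text{(ReRMWIS)}\qquad Z^*=\min_{X\in\mathcal X}\ \max_{s\in S}\ \big(F_s^*-F_s(X)\big).$$

An algorithm has *ratio* $\rho$ if it always returns an independent set with maximum regret at most $\rho Z^*$. *Quasi-polynomial time* means time $2^{(\log \ell)^{O(1)}}$ on inputs of length $\ell$. We write $\log$ for the binary logarithm.

We will work with an acyclic digraph that has a source, a sink and arc costs $c_s(e)\ge0$ for $s\in S$. Parallel arcs are allowed. The cost $c_s(Q)$ of a path $Q$ is the sum of its arc costs, and $Q[u,v]$ is its subpath from $u$ to $v$. We call $Q$ *light* if $c_s(Q)\le1$ for all $s$. The *light path problem* (LPP) with bound $\rho$ is the following:

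> **Instance:** An acyclic digraph with a source, a sink and rational costs $c_s(e)\in[0,1]$ for $s\in S$.
> **Task:** If a light source–sink path exists, find a source–sink path $P$ with $c_s(P)\le\rho$ for all $s$.

**Lemma 1.** *A $2\rho$-approximate solution to ReRMWIS can be computed from polynomially many instances of LPP with bound $\rho$, each with $K$ scenarios and $O(n)$ nodes and arcs.*

**Proof:** Take the $2n$ endpoints as nodes, with the leftmost as source and the rightmost as sink. Join each endpoint to the next one by an arc of weight 0. Join the left endpoint of interval $i$ to its right endpoint by an arc of weight $w_i^s$. Source–sink paths then correspond to independent sets of the same weight.

Let $\pi_s(v)$ be the largest weight under $s$ of a path from the source to $v$. Give an arc $(u,v)$ of weight $w^s$ the cost $\pi_s(v)-\pi_s(u)-w^s\ge0$. By telescoping, the path of $X$ has cost $F_s^*-F_s(X)$.

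If $Z^*=0$, a shortest path for the sum of the $K$ costs is optimal. Otherwise, try $D=1,2,4,\dots$ up to $2\max_sF_s^*$. For each $D$, divide the costs by $D$, delete the arcs having some cost above 1, and solve LPP. One of these values satisfies $Z^*\le D<2Z^*$, so the best path found has maximum regret at most $2\rho Z^*$. □

## 3 Approximation algorithms

Both algorithms solve LPP with the help of a potential, which depends on parameters $M>0$ and $0<\theta\le1$. For a path $P$ starting at the source and an arbitrary path $Q$, let

$$\mu_s(P)=M\prod_{e\in P}\big(1+\theta c_s(e)\big),\qquad \Psi(P)=\sum_{s\in S}\mu_s(P),\qquad p_P(Q)=\theta\sum_{s\in S}\mu_s(P)\,c_s(Q).$$

We call $\Psi(P)$ the *potential* of $P$ and $p_P(Q)$ the *price* of $Q$ with respect to $P$. The price is additive over the arcs of $Q$. If $Q$ starts where $P$ ends, $PQ$ denotes their concatenation.

**Lemma 2.** *The following statements hold.*

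1. *$\Psi(Pe)=\Psi(P)+p_P(e)$ for every arc $e$ leaving the end of $P$.*
2. *If $Q$ starts at the end of $P$ and $p_P(Q)\le M$, then $\Psi(PQ)\le\Psi(P)+2p_P(Q)$.*
3. *If $W$ is a prefix of $P$ and $Q$ is light, then $p_W(Q)\le p_P(Q)\le p_W(Q)+\theta\big(\Psi(P)-\Psi(W)\big)$.*
4. *$c_s(P)\le(2/\theta)\ln(\Psi(P)/M)$ for every $s$.*

**Proof:** Part 1 follows from the definitions. In part 2, $\mu_s(P)\ge M$ implies $\theta c_s(Q)\le1$. Hence $\prod_{e\in Q}(1+\theta c_s(e))\le\exp(\theta c_s(Q))\le1+2\theta c_s(Q)$, and we multiply by $\mu_s(P)$ and sum. Part 3 follows from $\mu_s(P)\ge\mu_s(W)$ and $0\le c_s(Q)\le1$. Part 4 follows from $\mu_s(P)\le\Psi(P)$ and $\ln(1+x)\ge x/2$ on $[0,1]$. □

We can now state the main result.

**Proposition 1.** *ReRMWIS has a deterministic polynomial-time algorithm with ratio $O(\log^2K\,(\log\log K)^3)$.*

The algorithm extends paths recursively. A separate full search from every path would be too slow. Selected searches are therefore continued further than the others, and later searches skip the territory that these have covered.

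Let $\nu$ be the number of nodes, and set

$$H=\lceil\log K\rceil,\qquad t=\lceil\log H\rceil+1,\qquad b=6t,\qquad h=\lceil\log_bK\rceil\le H,$$

$$\gamma=\frac1{2H},\qquad \theta=\frac{\gamma}{270t^3},\qquad M=2H.$$

For $0\le j\le h$, let $B_j=Hb^j$, $R_j=30t^2B_j$ and $\alpha_j=2+2\gamma j$. These values satisfy

$$\alpha_j\le3,\qquad \theta R_j=\frac{\gamma B_j}{9t},\qquad\text{and, for }j\ge1,\qquad R_{j-1}=5tB_j,\qquad \gamma B_j\ge3t. \tag{1}$$

Finally, let $\Lambda=4\nu B_h$, and let $N$ be the least positive integer with $N^H\ge2\Lambda$. Then $N\ge2$, so $N^H\le2^H(N-1)^H\le4K\Lambda$.

A *table* $T$ is a set of paths from the source, at most one ending at each node. We write $T(v)$ for the potential of the path ending at $v$, with $T(v)=\infty$ if there is none. A *ceiling* $z$ assigns an integer to every node. A path $P$ ending at $v$ is *under* $z$ if $\Psi(P)<z(v)$. If all paths of $T$ are under $z$, its *volume* is

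$$\operatorname{vol}(T,z)=\sum_{v:\,T(v)<\infty}\big(z(v)-\lfloor T(v)\rfloor\big)\ \ge\ |T|.$$

To *offer* a path $P$ ending at $v$ to $T$ under $z$ means to make $P$ the entry at $v$ if $\Psi(P)<\min\{T(v),z(v)\}$. After the offer, $T(v)\le\Psi(P)$ or $z(v)\le\Psi(P)$.

Algorithm 1 takes a table $T$ under $z$. It returns a table $T'$ under $z$ such that $T'(v)\le T(v)$ for all $v$ and every path of $T'$ has a prefix in $T$.

**Algorithm 1** $\mathrm{Extend}_j(T,z)$

1. Set $T':=T$. If $T$ is empty, return $T'$.
2. If $j=0$, do the following for every $P\in T$ and every node $v$ reachable from the end of $P$: find a path $Q$ from the end of $P$ to $v$ that minimizes $p_P(Q)$, and offer $PQ$ to $T'$ under $z$. Then return $T'$.
3. Initialize all ceilings $z_1,z_2,\dots$ to $z$.
4. For each $W\in T$ in turn, set $U:=\operatorname{vol}(T',z)$, $A:=\{W\}$ and $\omega_0:=1$, and for $r=1,2,\dots$ do:
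   - (a) Set $\zeta(v):=\min\{z_r(v),\ \lceil\Psi(W)\rceil+4rB_j\}$ for all $v$. Delete from $A$ the paths that are not under $\zeta$.
   - (b) Perform $2b$ rounds. In each round, set $A:=\mathrm{Extend}_{j-1}(A,\zeta)$, list all one-arc extensions of the paths of $A$, and offer them to $A$ under $\zeta$.
   - (c) Offer all paths of $A$ to $T'$ under $z$, and set $\omega_r:=\operatorname{vol}(A,z_r)$.
   - (d) If $\omega_r>2U$ or $\omega_r^2\le2NU\omega_{r-1}$, proceed to the next $W$.
   - (e) Set $z_r(v):=\lfloor A(v)\rfloor$ for all $v$ with $A(v)<\infty$.
5. Return $T'$.

One execution of (a)–(d) is a *search* with *root* $W$ and *rank* $r$. The search is *promoted* if step (e) is reached. In that case its final table is the initial table of a search of rank $r+1$.

We run $\mathrm{Extend}_h$ on the table containing only the trivial path at the source, with the constant ceiling $MK+4B_h$. The next two lemmas concern the calls made during this run. All potentials are at least $MK$ and no ceiling exceeds the initial one, so all volumes are at most $\Lambda$.

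**Lemma 3.** *Every search has rank at most $t$, and the run takes polynomial time.*

**Proof:** Fix a root whose searches of ranks $1,\dots,r$ are promoted. Then $\omega_0,\dots,\omega_r$ are positive, and we put $x_i=2U/\omega_i$. We have $x_0\le2\Lambda\le N^H$. By step (d), $x_i\ge1$ and $x_i^2<x_{i-1}/N$ for $1\le i\le r$. Therefore
$$N<x_{r-1}\le N^{H/2^{r-1}}.$$
This gives $2^{r-1}<H$, so $r\le t-1$, which proves the first statement.

Next consider a call with $j\ge1$ whose output has volume $V\ge1$. Every value of $U$ and $\omega_r$ in this call is at most $V$, and there are at most $V$ roots. A promotion at rank $r$ lowers $\sum_vz_r(v)$ by exactly $\omega_r$. Wherever $z_r$ has been lowered, $z_r(v)\ge\lfloor T'(v)\rfloor$ by step (c). Hence, for each $r$, the values $\omega_r$ of the promoted searches of rank $r$ sum to at most $V$.

We bound the sum of $\omega_r^2$ over all searches of the call by distinguishing three types.

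- The promoted searches contribute at most $(t-1)V^2$.
- If a search has $\omega_r>2U$, the volume of $T'$ has more than doubled while its root was processed, and is now at least $\omega_r$. Such searches contribute at most $V^2(1+\frac14+\frac1{16}+\cdots)=\frac43V^2$.
- Every other search has $\omega_r^2\le2NV\omega_{r-1}$. Here $\omega_{r-1}$ is either $\omega_0=1$ or the value of the preceding promoted search. These values sum to at most $V+(t-1)V$, so the contribution is at most $2NtV^2$.

Since $N\ge2$, the total is at most $3NtV^2$.

Let $\kappa=2b^2N$. We claim that a call of level $j$ with output volume $V\ge1$ generates at most $\kappa^jV^2$ calls on non-empty tables, itself included. This is clear for $j=0$. For $j\ge1$, each search makes $2b$ calls of level $j-1$. Each of them has output volume at most $\omega_r$, because $A$ only improves during step (b) and $\zeta\le z_r$. By induction, the count is at most
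$$1+2b\,\kappa^{j-1}\cdot3NtV^2=1+b^2N\kappa^{j-1}V^2\le\kappa^jV^2.$$

For the whole run, this number is at most
$$\kappa^h\Lambda^2\le 2^H\,b^{2h}\,N^H\Lambda^2\le 2K\,(bK)^2\,(4K\Lambda)\,\Lambda^2.$$
This is polynomial because $\Lambda\le4\nu HbK$. Apart from its recursive calls on non-empty tables, each call performs polynomially many operations. Paths have fewer than $\nu$ arcs, so all numbers have polynomial encoding length. □

**Lemma 4.** *Consider a call $\mathrm{Extend}_j(T,z)$ with output $T'$. Suppose that the paths of $T$ have a common prefix $W_0$ and that $z\le\Psi(W_0)+R_j$ at every node. Let $Q$ be a light path from $u$ to $v$ with $T(u)<\infty$ and $p_{W_0}(Q)\le B_j$. For each node $y$ of $Q$, put*
$$f(y)=T(u)+\alpha_j\,p_{W_0}(Q[u,y])+\gamma B_j.$$
*Then $T'(v)\le f(v)$, or $z(y)\le f(y)$ for some node $y$ of $Q$.*

**Proof:** Every $W\in T$ has $\Psi(W)<\Psi(W_0)+R_j$. By Lemma 2(3), every subpath $Q'$ of $Q$ thus satisfies
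$$p_W(Q')\le p_{W_0}(Q')+\theta R_j\le2B_j. \tag{2}$$

We use induction on $j$. For $j=0$, let $P$ be the entry at $u$ and let $Q'$ be the path to $v$ chosen in step 2. By (2), $p_P(Q')\le p_P(Q)\le2B_0=M$. Lemma 2(2), together with (1) and (2), gives
$$\Psi(PQ')\le T(u)+2p_{W_0}(Q)+2\theta R_0\le f(v).$$
The statement follows because $PQ'$ is offered to $T'$.

Now let $j\ge1$ and put $\Delta=2\gamma B_{j-1}+3\theta R_j$. By (1),
$$\Delta=\frac{2\gamma B_j}{3t}\qquad\text{and}\qquad t(\Delta+1)\le\gamma B_j. \tag{3}$$
We first analyze one search.

*Claim.* Suppose that a search of rank $r$ begins with $A(a)=x<\infty$ for some node $a$ of $Q$. For $y$ on $Q[a,v]$, let
$$g(y)=x+\alpha_j\,p_{W_0}(Q[a,y])+\Delta.$$
Then the search ends with $A(v)\le g(v)$, or $z_r(y)\le g(y)$ holds during the search for some $y$ on $Q[a,v]$.

To prove the claim, let $W$ be the root and assume that $z_r(y)>g(y)$ on all of $Q[a,v]$. We have $x\le\lceil\Psi(W)\rceil+4(r-1)B_j$: for $r=1$ because $x=\Psi(W)$, and for $r>1$ by the ceiling of the preceding search. Also, $g(y)\le x+3B_j+\Delta<x+4B_j$. Consequently,
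$$\zeta(y)>g(y)\quad\text{for all }y\text{ on }Q[a,v]. \tag{4}$$
In particular, step (a) does not delete the entry at $a$.

Cut $Q[a,v]$ into consecutive blocks. Each block consists of a longest initial part of the remaining path with $p_W$-price at most $B_{j-1}$, followed by the next arc if there is one. A block that has this extra arc has price greater than $B_{j-1}$. By (2), there are at most $2b$ blocks. For a node $y$ of block $i$, put
$$g_i(y)=x+\alpha_{j-1}\,p_W(Q[a,y])+2i\gamma B_{j-1}.$$
Since $(i-1)B_{j-1}\le p_W(Q[a,y])$, inequality (2) yields
$$g_i(y)\le x+\alpha_j\,p_W(Q[a,y])+2\gamma B_{j-1}\le g(y). \tag{5}$$

We show by induction on $i$ that, after round $i$, the last node $y$ of block $i$ has $A(y)\le g_i(y)$. All paths of $A$ have the prefix $W$, and $\zeta\le\Psi(W)+5tB_j=\Psi(W)+R_{j-1}$. The lemma for level $j-1$ therefore applies to the initial part of block $i$. Its second alternative is excluded by (4) and (5). So the recursive call traverses this part, and our bound on the potential grows by at most $\alpha_{j-1}$ times its price plus $\gamma B_{j-1}$.

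By parts 1 and 3 of Lemma 2, the extra arc $e$ adds at most $p_W(e)+\theta R_{j-1}\le p_W(e)+\gamma B_{j-1}$. By (4) and (5), the resulting path is under $\zeta$. This completes the induction on $i$. Later rounds do not increase $A(v)$, so the claim follows from (5).

We now follow $Q$ through searches of increasing rank. We maintain a search of rank $r$ and a node $a$ of $Q$ such that the search begins with
$$A(a)\le T(u)+\alpha_j\,p_{W_0}(Q[u,a])+(r-1)(\Delta+1). \tag{6}$$
Initially $r=1$, $a=u$, and the root is the entry of $T$ at $u$. By (3), (6) and $r\le t$, the function $g$ of the claim satisfies $g\le f$ on $Q[a,v]$.

If the search ends with $A(v)\le g(v)$, then $T'(v)\le f(v)$ by step (c). Otherwise $z_r(y)\le g(y)$ for some $y$ on $Q[a,v]$. If $z_r(y)=z(y)$, the second alternative of the lemma holds.

In the remaining case, $z_r(y)$ was set by a promoted search of rank $r$, whose final table $A'$ has $A'(y)<z_r(y)+1\le g(y)+1$. The search of rank $r+1$ that begins with $A'$ satisfies (6) with $a=y$. Ranks never exceed $t$, so one of the two earlier cases eventually occurs. □

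**Proof of Proposition 1:** Let $Q$ be a light source–sink path and let $W_0$ be the trivial path at the source. Then $\Psi(W_0)=MK$ and $p_{W_0}(Q)\le\theta MK\le B_h$, so Lemma 4 applies to the initial call. On all of $Q$ we have $f(y)<MK+4B_h=z(y)$. The output therefore contains a path $P$ to the sink, and
$$\Psi(P)<MK+4B_h\le MK(1+2b).$$
By Lemma 2(4), for every scenario $s$,
$$c_s(P)\le1080\,Ht^3\ln\big(K(1+2b)\big)=O\big(\log^2K\,(\log\log K)^3\big).$$
Lemmas 1 and 3 complete the proof. □

With more time, the pruning can be omitted and the ratio improves.

**Proposition 2.** *For integers $b,h\ge2$ with $b^h\ge K$, ReRMWIS has a deterministic algorithm with ratio $16h\ln(2K)$ whose running time is $n^{O(bh)}$ times a polynomial in the input length. In particular, the ratio $O(\log^2K/\log\log K)$ is attainable in quasi-polynomial time.*

**Proof:** We now take $M=1$, $\theta=1/(4h)$ and $\alpha_j=(\frac12-j\theta)^{-1}\in[2,4]$ for $0\le j\le h$. We define a procedure $\mathrm{Greedy}_j(W,v)$ that extends a path $W$ to a node $v$. For $j=0$, it appends a path of minimum $p_W$-price. For $j\ge1$, it starts from $P=W$ and tries all sequences of at most $4b$ operations. An operation either appends an arc to $P$ or replaces $P$ by $\mathrm{Greedy}_{j-1}(P,a)$ for some node $a$. Among the resulting paths that end at $v$, if any, it returns one of minimum potential. The running time is as stated.

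We claim that if $Q$ is a light path from the end of $W$ to $v$ with $p_W(Q)\le b^j$, then the output has potential at most $\Psi(W)+\alpha_jp_W(Q)$. For $j=0$ this follows from Lemma 2(2).

For $j\ge1$, consider the sequence that follows $Q$ by alternating two operations. The first is a recursive call across a longest next part of $Q$ whose price, with respect to the current path, is at most $b^{j-1}$. The second appends the next arc of $Q$. Let $P_0=W,P_1,\dots$ be the successive paths and $Q_1,Q_2,\dots$ the corresponding parts of $Q$. Put $\sigma_i=\sum_{k\le i}p_{P_{k-1}}(Q_k)$.

By induction and Lemma 2(1), $\Psi(P_i)-\Psi(W)\le\alpha_{j-1}\sigma_i$. Lemma 2(3) then gives
$$\sigma_i\le p_{P_i}(Q)\le p_W(Q)+\theta\alpha_{j-1}\sigma_i,\qquad\text{so}\qquad \sigma_i\le\frac{p_W(Q)}{1-\theta\alpha_{j-1}}\le2b^j.$$
Each complete pair of operations increases $\sigma_i$ by more than $b^{j-1}$, so $v$ is reached within $4b$ operations. The claim follows from $\alpha_{j-1}/(1-\theta\alpha_{j-1})=\alpha_j$.

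A light source–sink path has price at most $\theta K\le b^h$ with respect to the trivial path. Thus $\mathrm{Greedy}_h$ finds a path of potential at most $K+4\theta K\le2K$. By Lemma 2(4), its costs are at most $8h\ln(2K)$, and Lemma 1 gives the ratio. For the last statement, take $b=\lceil\log K\rceil$ and $h=\lceil\log_bK\rceil$. □

**Corollary 1.** *The ratios of Propositions 1 and 2 are also attainable for the min-max and min-max regret shortest-path problems in arbitrary digraphs with $K$ non-negative integer cost scenarios.*

**Proof:** For the regret version, first delete the nodes not reachable from the source. Then replace each cost $c_s(u,v)$ by $c_s(u,v)+d_s(u)-d_s(v)\ge0$, where $d_s$ is the distance from the source under $s$. This reduces it to the min-max version.

To make a digraph with $\nu$ nodes acyclic, take $\nu$ layers of copies of its nodes. Join consecutive layers by copies of the arcs and by zero-cost arcs between copies of the same node. Every path of the original digraph is represented, and every layered path gives a walk containing a path of no greater cost. The scaling in Lemma 1, with $D$ ranging up to twice the sum of all costs, now reduces the problem to LPP. □

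## 4 Hardness of approximation

This section shows that the ratio of Proposition 2 has the best possible order under ETH. The reduction starts from *gap 3-satisfiability* (G3SAT):

> **Instance:** A formula with $m$ clauses of three literals each, which is either satisfiable or such that every assignment violates at least $3\delta m$ clauses.
> **Question:** Is the formula satisfiable?

By the PCP theorem, G3SAT is NP-hard for some constant $\delta\in(0,1/3)$ [1].

**Proposition 3.** *The following statements hold even when $G$ is a unit interval graph.*

1. *ReRMWIS has no quasi-polynomial-time algorithm with ratio $o(\log^2K/\log\log K)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\ell^\eta})$ for every $\eta>0$. This inclusion contradicts ETH.*
2. *For every $\varepsilon>0$, ReRMWIS has no quasi-polynomial-time algorithm with ratio $O(\log^{2-\varepsilon}K)$, unless all of NP can be solved in quasi-polynomial time.*

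To keep the reduction deterministic, we need a small family of Boolean functions. We analyze it by the fourth moment method [4].

**Lemma 5.** *Let $h,g$ be positive integers, and let $r,q$ be powers of two with $q>hg^2$ and $q\ge2r$. There is an explicit list $\mathcal F$ of $q^52^r$ Boolean functions on the binary words of length less than $h$, closed under complementation, with the following property. For every set $Y$ of at most $g$ such words of equal length and every $\beta:Y\to\{0,1\}$, some $f\in\mathcal F$ satisfies*
$$\sum_{y\in Y}(-1)^{f(y)+\beta(y)}\ge\tfrac12\min\big\{|Y|,\sqrt{r|Y|}\big\}.$$

**Proof:** A function is specified by an element $\xi\in\mathrm{GF}(q)$, a polynomial $\varphi$ of degree at most 3 over $\mathrm{GF}(q)$, and a vector $\sigma\in\{0,1\}^r$. For a word $y$, put $\hat y=\sum_ky_k\xi^{k-1}$ and read $\varphi(\hat y)$ as a string of $\log q$ bits. The first $\log r$ bits give a *bucket* $k(y)$, and the next bit is $\chi(y)$. Set $f(y)=\chi(y)\oplus\sigma_{k(y)}$. Complementing $\sigma$ complements $f$.

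Assume $Y\neq\emptyset$. Two distinct words of $Y$ have the same image for fewer than $h$ values of $\xi$. We can therefore fix $\xi$ so that $y\mapsto\hat y$ is injective on $Y$. For a uniformly random $\varphi$, the values $\varphi(\hat y)$ are then uniform and four-wise independent.

Let $D_k$ be the sum of $(-1)^{\chi(y)+\beta(y)}$ over the words of $Y$ in bucket $k$, and let $a=|Y|/r$. Then $\mathbb ED_k^2=a$ and $\mathbb ED_k^4\le a+3a^2$. By Hölder's inequality,
$$\mathbb E|D_k|\ge\frac{(\mathbb ED_k^2)^{3/2}}{(\mathbb ED_k^4)^{1/2}}\ge\frac a{\sqrt{1+3a}}\ge\tfrac12\min\{a,\sqrt a\}.$$
Choose $\varphi$ for which $\sum_k|D_k|$ is at least its expectation, and choose $\sigma$ so that $(-1)^{\sigma_k}D_k=|D_k|$ for all $k$. □

**Proof of Proposition 3:** Take an instance of G3SAT with $m$ sufficiently large, and let $h$ be an even integer with $\log m\le h\le m$. Let $r$ be the least power of two that is at least $\log m$, and put $g=\lfloor\delta^2h^2r/100\rfloor$. Let $\mathcal F$ be given by Lemma 5 for the least admissible $q$, so that $|\mathcal F|=m^{O(1)}$.

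*Tests and strategies.* Let $\mathcal U$ be the set of clauses and variables, so $|\mathcal U|\le4m$. Let $\Sigma=\{0,1\}^3\setminus\{000\}$ be the set of labels. A label of a clause lists truth values for its literals. The first bit of a label of a variable gives its truth value.

Each of the $3m$ occurrences of a literal defines a *test* $\tau$. Let $u_0^\tau$ be its clause and $u_1^\tau$ its variable. For $i\in\{0,1\}$, the map $\pi_i^\tau:\Sigma\to\{0,1\}$ returns the value of the literal according to the label of $u_i^\tau$. A labeling of $\mathcal U$ *passes* $\tau$ if these two values agree. If the formula is satisfiable, some labeling passes every test. Otherwise, every labeling fails at least a fraction $\delta$ of the tests, since each clause violated by the variable labels causes a failure.

A *strategy* $\lambda$ assigns a label to every sequence $(u_1,\dots,u_j)\in\mathcal U^j$ with $1\le j\le h$.

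*The graph.* Number the elements of $\mathcal U^h$ lexicographically as *columns* $1,\dots,L$, and put $C=7^h$. Column $i$ has vertices $(i,p)$ for $0\le p<C$. We read $p$ in base 7 as a sequence $(a_1,\dots,a_h)\in\Sigma^h$, most significant digit first. In column $(u_1,\dots,u_h)$, a strategy *selects* the vertex with $a_j=\lambda(u_1,\dots,u_j)$ for all $j$.

If columns $i$ and $i+1$ have a longest common prefix of length $j$, put $d_i=7^{h-j}$. Also put $d_0=d_L=C$. Columns with a given prefix are consecutive. Hence vertices $(1,p_1),\dots,(L,p_L)$ are selected by some strategy if and only if
$$\lfloor p_i/d_i\rfloor=\lfloor p_{i+1}/d_i\rfloor\qquad(1\le i<L). \tag{7}$$

Represent $(i,p)$ by the interval
$$\Big[\,iC+p,\ \ (i+1)C+d_i\lfloor p/d_i\rfloor-1+\frac{iC+p}{(L+1)C}\,\Big].$$
All endpoints are distinct, and both endpoints increase strictly with $iC+p$. So $G$ is a unit interval graph. Each column is a clique. Vertices $(i,p)$ and $(i+1,p')$ are adjacent exactly when $\lfloor p'/d_i\rfloor<\lfloor p/d_i\rfloor$, and there are no other edges.

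*The scenarios.* A scenario is a sequence $s=(\tau_1,f_1,\dots,\tau_h,f_h)$ of tests $\tau_k$ and functions $f_k\in\mathcal F$. Consider a vertex $(i,p)$ in column $(u_1,\dots,u_h)$ with digits $(a_1,\dots,a_h)$. Set $c^s(i,p)=1$ if some word $y\in\{0,1\}^h$ satisfies
$$u_k=u^{\tau_k}_{y_k}\qquad\text{and}\qquad \pi^{\tau_k}_{y_k}(a_k)\oplus f_k(y_1\cdots y_{k-1})=y_k \tag{8}$$
for all $k$, and set $c^s(i,p)=0$ otherwise. There is at most one such word, since $u_0^\tau\ne u_1^\tau$. With $\Gamma=g(LC+1)$, the weights are the non-negative integers
$$w^s_{(i,p)}=\Gamma+g\big(\lfloor p/d_i\rfloor-\lfloor p/d_{i-1}\rfloor\big)-c^s(i,p).$$

An independent set that misses a column has weight at most $(L-1)(\Gamma+gC)\le L\Gamma-g$. An independent set $\{(1,p_1),\dots,(L,p_L)\}$ has weight
$$L\Gamma-g\sum_{i<L}\big(\lfloor p_{i+1}/d_i\rfloor-\lfloor p_i/d_i\rfloor\big)-\sum_ic^s(i,p_i),$$
and every term of the first sum is non-negative. Thus $F_s^*\le L\Gamma$. By (7), an independent set that is not selected by a strategy has weight at most $L\Gamma-g$ in every scenario.

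*The weight of a strategy.* Fix a strategy $\lambda$ and a scenario. For a word $y$ of length $j$, write $u(y)=(u^{\tau_1}_{y_1},\dots,u^{\tau_j}_{y_j})$. Call $y$ *alive* if the second equation of (8) holds for all $k\le j$ with $a_k=\lambda(u(y_1\cdots y_k))$. Let $Z_j$ be the number of alive words of length $j$. Then $Z_0=1$, the number $Z_j$ depends only on the first $j$ pairs of the scenario, and the selected set has weight $L\Gamma-Z_h$.

An alive word $y$ of length $j-1$ determines a labeling $\lambda_y=\lambda(u(y),\cdot)$ of $\mathcal U$. Put $\beta_i(y)=\pi_i^{\tau_j}(\lambda_y(u_i^{\tau_j}))$. The word $y0$ is alive exactly when $f_j(y)=\beta_0(y)$, and $y1$ is alive exactly when $f_j(y)\ne\beta_1(y)$. If $\lambda_y$ passes $\tau_j$, exactly one of them is alive. If it fails, both are alive when $f_j(y)=\beta_0(y)$, and neither is alive otherwise. Writing $Y$ for the set of alive words of length $j-1$ whose labeling fails $\tau_j$, we obtain
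$$Z_j=Z_{j-1}+\sum_{y\in Y}(-1)^{f_j(y)+\beta_0(y)}. \tag{9}$$

*Satisfiable formulas.* Take a labeling that passes all tests, and let $\lambda(u_1,\dots,u_j)$ be the label of $u_j$. By (9), $Z_h=1$ in every scenario. Hence $F_s^*\ge L\Gamma-1$ for all $s$, and $Z^*\le1$. An algorithm with ratio $\rho$ therefore returns a set $X$ with
$$\min_sF_s(X)\ge L\Gamma-1-\rho. \tag{10}$$

*Unsatisfiable formulas.* Given any strategy, we construct a scenario with $Z_h\ge g$, one pair at a time. If $Z_{j-1}\ge g$, closure under complementation lets us keep $Z_j\ge Z_{j-1}$. Otherwise, averaging over the tests gives $\tau_j$ with $|Y|\ge\delta Z_{j-1}$. Lemma 5 and (9) then give $f_j$ with
$$Z_j\ge Z_{j-1}+\frac\delta2\min\big\{Z_{j-1},\sqrt{rZ_{j-1}}\big\}.$$

Suppose that $Z_j$ never reaches $g$. While it is below $r$, it grows by a factor of at least $1+\delta/2$ per step. For large $m$ we have $(1+\delta/2)^{h/2}\ge r$, so $Z_{h/2}\ge r$. For $Z\ge r$,
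$$\Big(\sqrt Z+\frac\delta5\sqrt r\Big)^2\le Z+\frac\delta2\sqrt{rZ}.$$
Each of the remaining $h/2$ steps thus increases $\sqrt{Z_j}$ by at least $\delta\sqrt r/5$. This gives $Z_h\ge\delta^2h^2r/100\ge g$, a contradiction. We conclude that every independent set $X$ satisfies
$$\min_sF_s(X)\le L\Gamma-g. \tag{11}$$

*The choice of $h$.* By (10) and (11), an algorithm with ratio $\rho<g-1$ decides the G3SAT instance. The construction takes time $m^{O(h)}$ and has $K=(3m|\mathcal F|)^h$ scenarios. Therefore
$$\log K=\Theta(h\log m)\qquad\text{and}\qquad g=\Omega(\log^2K/\log m).$$
A quasi-polynomial-time algorithm runs on this instance in time $2^{O((h\log m)^d)}$, where $d\ge1$ is a constant depending only on the algorithm.

For part 1, fix $\varepsilon\in(0,1)$ and take $h=2\lceil m^\varepsilon\rceil$. Then $\log\log K\ge\varepsilon\log m$, so $g=\Omega(\varepsilon\log^2K/\log\log K)$. A ratio $o(\log^2K/\log\log K)$ is below $g-1$ for large $m$, and G3SAT is decided in time $2^{O((m^\varepsilon\log m)^d)}$. Since $\varepsilon$ is arbitrary and G3SAT is NP-hard, the stated inclusion follows.

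For part 2, assume $\varepsilon\le1$ and take $h=2\lceil(\log m)^{2/\varepsilon}\rceil$. Then $\log^\varepsilon K\ge\log^2m$, so $g/\log^{2-\varepsilon}K$ tends to infinity. G3SAT is then decided in quasi-polynomial time. □

## 5 Conclusions

We have sharpened the strong NP-hardness of ReRMWIS to nearly matching approximation bounds. The problem admits the ratio $O(\log^2K\,(\log\log K)^3)$ in polynomial time and $O(\log^2K/\log\log K)$ in quasi-polynomial time, regardless of the number of intervals. Under ETH, the second ratio has optimal order, even for unit interval graphs. We leave open whether it can also be attained in polynomial time.
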